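# The Cost of Guaranteed Monotonicity in Gradient Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone gradient networks and input convex networks are guaranteed to yield gradients of convex functions, and both are universal approximators. This paper asks whether any architecture can give this guarantee with only polynomial overhead over unconstrained networks. We prove that one exists if and only if $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, an inclusion that would collapse the polynomial hierarchy. The obstruction already appears in a single layer. If the inclusion fails, then for every efficiently evaluable monotone architecture there are small single-layer gradient networks, with Jacobians everywhere close to the identity, that its polynomial-size models fit essentially no better than the identity map does. For deeper targets, the error is a constant independent of dimension. The bounds hold at any depth, and they persist when the guarantee is relaxed to weak convexity or to any fixed Lipschitz bound.

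## 1 Introduction

Many applications require a learned map to be the gradient of a convex function. In optimal transport, this property makes the map optimal for the quadratic cost. In inverse problems, it gives convergence guarantees for iterative reconstruction. The property is usually built into the architecture so that it holds for all weights [1–5].

Chaudhari, Pranav, and Moura [1] develop a general framework around the layer
$$W^\top\sigma(Wx+a)+b. \tag{1}$$
It is a gradient network (GradNet) when $\sigma$ is a gradient, and a monotone gradient network (mGradNet) when $\sigma$ is the gradient of a convex function. They prove that softmax mGradNets are universal, using a number of neurons exponential in the dimension. They then propose modular and cascaded variants in search of efficient parameterizations.

Exponential size is unavoidable for arbitrary convex functions. The question for design is therefore a relative one. If a small unconstrained network approximates a monotone gradient, can a small network with guaranteed monotonicity do so too? A lower bound for one architecture does not settle this, because another activation or construction might avoid it.

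**Contributions:** We answer the question for all efficiently evaluable architectures at once. Assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, each of them fails on some potentials
$$F(x)=\tfrac12\|x\|^2+\sum_{i=1}^{\mathrm{poly}(d)}c_i\sin(w_i^\top x+b_i) \tag{2}$$
whose Hessians lie between $0.99I$ and $1.01I$ everywhere (Thm. 1). The gradient of (2) is itself a layer (1) with elementwise activations. Yet, on a suitable distribution, every polynomial-size guaranteed model has at least 99% of the error of the identity map. This error is inverse polynomial on the unit ball, and deeper targets make it a constant (Thm. 2). We also prove that the complexity assumption is necessary (Thm. 3).

**Paper Organization:** Sec. 2 reviews related work, and Sec. 3 defines the architectures. Sec. 4 proves the lower bounds, and Sec. 5 proves the converse. The appendix constructs the deeper targets.

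**Notation:** $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, $e_d$ is the last basis vector, and $H_F$ is the Hessian of $F$. We write $\|\cdot\|$ for Euclidean and operator norms, and $|y|_{\mathbb Z}$ for the distance from $y$ to the nearest integer.

## 2 Related Work

Universality is known for input convex neural networks (ICNNs) [2, 4] and softmax mGradNets [1]. Other designs integrate a Gram factorization of the Jacobian [3], sum convex or weakly convex ridges [5], or add second-order cone units [6].

The closest lower bounds are those of Hertrich and Loho [7]. They use extension complexity to show that maxout ICNNs need exponential size to represent or closely approximate the maximum weight matching function. Bakaev et al. [8] prove depth lower bounds for ReLU ICNNs. These results are unconditional, but they rely on the structure of particular networks and concern nonsmooth targets. Our bounds apply to every architecture and to smooth, nearly quadratic targets.

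Deciding convexity of a quartic polynomial is NP-hard [9]. It is also hard to compute the Lipschitz constant of an ICNN [10] and to construct networks suited to interval certification [11]. These results do not exclude the *existence* of a small guaranteed approximant. Such an approximant need not certify anything about the target, since uniform closeness is itself hard to verify.

We overcome this by encoding a satisfying assignment as a hidden shift that causes a violation of monotonicity at almost every data point. Three ingredients have earlier sources. Encoding assignments as short lattice vectors follows Arora et al. [12]. Lemma 2 is inspired by smooth label cover [13]. Trigonometric sums with bounded Hessians appear as certificates of lattice distance in Aharonov and Regev [14].

## 3 Monotone Architectures

We place no restriction on how a model is built, beyond being able to evaluate it.

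**Definition 1 (Architecture).** An architecture assigns a map $g_\theta:\mathbb B\to\mathbb R^d$ to each dimension $d$ and bit string $\theta$. For all $d,s,M$, some Boolean circuit of size $\mathrm{poly}(d,s,M)$ must compute $g_\theta(x)$ within $1/M$, given $|\theta|\le s$ and a rational $x\in\mathbb B$ of at most $M$ bits. The *size* of $g_\theta$ is $|\theta|$.

**Definition 2 (Monotonicity).** Let $K\ge0$. A map $g$ is $K$-monotone if
$$(g(x)-g(x'))^\top(x-x')\ge-K\|x-x'\|^2\qquad\forall x,x'\in\mathbb B.$$
An architecture is $K$-monotone if every $g_\theta$ is. It is a *monotone gradient architecture* if every $g_\theta$ is the gradient of a convex function on $\mathbb B$.

**Remark 1.** The case $K=0$ includes the mGradNet, mGradNet-M, and mGradNet-C of [1], and gradients of ICNNs, with the usual activations. Real weights of magnitude $2^{\mathrm{poly}(d)}$ in smooth versions of these networks can be rounded to polynomially many bits. Positive $K$ admits weakly convex regularizers and $K$-Lipschitz networks. Randomized evaluation is covered by repeating it and fixing the random bits [15]. Verification after training is also covered: let $\theta$ contain a network and a proof of its monotonicity, and set $g_\theta(x)=x$ if a sound, efficient checker rejects the proof.

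Let $\mathcal F_d$ be the convex functions on $\mathbb R^d$ whose gradients are 2-Lipschitz and have norm at most 2 on $\mathbb B$.

**Definition 3 (Efficient Universality).** An architecture is efficiently universal if there is a polynomial $p$ with the following property. Let $F\in\mathcal F_d$ and $\epsilon\in(0,1)$. If a ReLU network described by $s$ bits approximates $\nabla F$ uniformly on $\mathbb B$ within $1/p(d/\epsilon)$, then some $g_\theta$ of size at most $p(sd/\epsilon)$ does so within $\epsilon$.

The inclusion $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ says that unsatisfiable formulas have polynomial-length refutations checkable by polynomial-size circuits. It implies that the polynomial hierarchy collapses [16].

## 4 Approximation Lower Bounds

Sec. 4.1 shows how an accurate monotone model can refute a formula. Secs. 4.2 and 4.3 turn each unsatisfiable formula into a slowly varying trigonometric sum. Sec. 4.4 combines these results.

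### 4.1 Monotone Models as Refutations

Fix an integer $t\ge2$.

**Definition 4 (Confusable Data).** A random pair $(a,\chi)\in\mathbb R^{d-1}\times\{\pm1\}$ is *confusable at scale $\epsilon$* if two copies can be coupled so that, with probability at least $1-1/t$,
$$\chi'=-\chi\qquad\text{and}\qquad\|a-a'\|\le\epsilon/t^2.$$

We associate with $(a,\chi)$ the input $x=(a,-\epsilon\chi/t)$ and the desired output $x+\epsilon\chi e_d$.

**Lemma 1 (Refutation by Fitting).** *Suppose each 3-CNF formula $\varphi$ of length $n$ is assigned a dimension $n\le d\le\mathrm{poly}(n)$, a rational $\epsilon\ge1/\mathrm{poly}(n)$, and a random pair $(a,\chi)$ with $x\in\mathbb B$. Suppose polynomial-size circuits compute $d,\epsilon$ and sample the pair, and that the pair is confusable at scale $\epsilon$ whenever $\varphi$ is satisfiable.*

*If $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, then for every $K$-monotone architecture and polynomial $p$, there are arbitrarily long unsatisfiable $\varphi$ such that*
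$$\mathbb E\|g_\theta(x)-x-\epsilon\chi e_d\|\ge\Big(1-\frac{2K+4}{t}\Big)\epsilon\qquad\text{whenever }|\theta|\le p(d).$$

*Proof.* Let $\varphi$ be satisfiable and let $g$ be $K$-monotone. Consider two coupled inputs as in Def. 4, at distance $\ell$, with error vectors $e,e'$. The difference of their desired outputs has inner product $\ell^2-4\epsilon^2/t$ with $x-x'$. Hence
$$(e-e')^\top(x-x')\ge4\epsilon^2/t-(K+1)\ell^2.$$
Since $0<\ell\le2\epsilon/t+\epsilon/t^2$, Cauchy–Schwarz gives
$$\|e\|+\|e'\|\ge2\epsilon\Big(1-\frac{3K+4}{2t}\Big).$$
This remains true when each norm is truncated at $2\epsilon$. Averaging over the coupling yields
$$\mathbb E\min(\|e\|,2\epsilon)\ge\Big(1-\frac{2K+3}{t}\Big)\epsilon. \tag{3}$$

If the conclusion fails, every sufficiently long unsatisfiable formula has a model of size at most $p(d)$ whose mean error is at least $\epsilon/t$ below the bound in (3). A verifier guesses $\theta$ and estimates its truncated mean error within $\epsilon/(3t)$. By Hoeffding's inequality, polynomially many samples make the failure probability small enough for a union bound over all $(\varphi,\theta)$ of the given lengths. One choice of random bits therefore works for all of them. Fixing it gives polynomial-size nondeterministic circuits for unsatisfiability. ∎

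### 4.2 Rounding for Unsatisfiable Formulas

We use the PCP theorem in Håstad's form [17]. In polynomial time, $\varphi$ can be converted to a list $\mathcal C$ of clauses, each on three distinct variables. If $\varphi$ is satisfiable, so is $\mathcal C$. Otherwise every assignment violates at least $1/10$ of $\mathcal C$. By repeating the list, we assume $|\mathcal C|\ge n$.

Let $t$ be a large even constant, and put $T=t^8$ and $\mathcal U=\mathcal C^T$. For a tuple $u\in\mathcal U$, let $S_u$ be the product of the seven-element sets of satisfying assignments of its clauses. We work with vectors $z\in\mathbb R^N$, where $N=7^T|\mathcal U|$, with entries $z_{u,\alpha}$ for $\alpha\in S_u$.

A *line in direction $j$* consists of all tuples with given clauses outside position $j$. Fixing all components of $\alpha$ except $\alpha_j$ defines a seven-element *bucket* $b$ of $S_u$. Tuples on the same line have the same bucket indices.

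For all $u,u'$ on a line in direction $j$ and each bucket $b$, consider the equations
$$\sum_{\alpha\in b}z_{u,\alpha}=\sum_{\alpha\in b}z_{u',\alpha},\qquad
\sum_{\substack{\alpha\in b\\ \alpha_j(\xi)=i}}z_{u,\alpha}=\sum_{\substack{\alpha\in b\\ \alpha_j(\xi)=i}}z_{u',\alpha}. \tag{4}$$
The second is included for $i\in\{0,1\}$ and each variable $\xi$ common to the $j$th clauses. Write this system as $Bz=0$. A satisfying assignment gives a solution $v\in\{0,1\}^N$ with exactly one 1 per tuple, at the restriction of the assignment.

Thus $v/2$ solves (4) and has a half-integer entry in every tuple. The next lemma excludes such behavior for unsatisfiable formulas, even modulo 1. Put $\kappa=10^{-10}T^{-1}7^{-T}$.

**Lemma 2 (Rounding).** *Let $\varphi$ be unsatisfiable. Suppose each entry of $Bz$ is within $\kappa$ of an integer and $\mathbb E_u\sum_\alpha|z_{u,\alpha}|_{\mathbb Z}^2\le T$, where $u$ is uniform. Then, with an absolute implied constant,*
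$$\Pr_u\Big[\max_\alpha|z_{u,\alpha}|_{\mathbb Z}\ge\tfrac1{15}\Big]=O\Big(\frac{\log^2T}{T^2}\Big).$$

*Proof.* We show that unsatisfiability forces large entries to share buckets, whereas the second-moment bound makes such sharing rare.

*Step 1: one bucket.* Fix a line in direction $j$. Let $f_1(u,b)\ge f_2(u,b)$ be the two largest values of $|z_{u,\alpha}|_{\mathbb Z}$ in bucket $b$. The first equation of (4) gives
$$f_1(u,b)\le6f_2(u,b)+7f_1(u',b)+\kappa \tag{5}$$
for all $u,u'$ on the line.

Call $u$ *sharp at $b$* if $f_1(u,b)>100(f_2(u,b)+\kappa)$. Its largest entry then selects an assignment to its $j$th clause. Suppose two sharp tuples, with $f_1(u,b)\ge f_1(u',b)$, select different values of a common variable. The second equation of (4), for the value selected by $u$, gives
$$f_1(u,b)\le6f_2(u,b)+6f_2(u',b)+\kappa<0.12\,f_1(u,b),$$
which is impossible. The clauses of the sharp tuples are therefore simultaneously satisfiable. Hence, for each $b$, at least $1/10$ of the line is not sharp at $b$.

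*Step 2: one line.* Define
$$\nu(u)=\Big(\sum_\alpha|z_{u,\alpha}|_{\mathbb Z}^3\Big)^{1/3},\qquad c_j(u)=\Big(\sum_bf_2(u,b)^3\Big)^{1/3}.$$
The $\ell_3$ norm of $f_1(u,\cdot)$ lies between $\nu(u)/2$ and $\nu(u)$, and that of the constant vector $\kappa$ is at most $10^{-10}$. Call $u$ *clean* in direction $j$ if $c_j(u)\le10^{-6}\nu(u)$. If $u$ is clean and $\nu(u)\ge10^{-4}$, taking $\ell_3$ norms in (5) gives
$$\nu(u')\ge\nu(u)/15\qquad\text{for all }u'\text{ on the line}. \tag{6}$$

We claim that if $u$ is clean and $\nu(u)\ge1/225$, then at least $1/20$ of the line is not clean. By (6), every $u'$ on the line has $\nu(u')>10^{-4}$. Applying (6) with the roles reversed shows that each clean $u'$ has $c_j(u')\le15\cdot10^{-6}\nu(u)$.

Suppose the claim fails. For each $b$, at least $1/20$ of the line is then both clean and not sharp at $b$. For these $u'$, (5) implies
$$\big(f_1(u,b)-6f_2(u,b)-\kappa\big)_+\le700\big(f_2(u',b)+\kappa\big).$$
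Cubing, averaging over $u'$, and summing over $b$ gives
$$\big(\tfrac12-7\cdot10^{-6}\big)\nu(u)\le20^{1/3}\cdot700\cdot16\cdot10^{-6}\nu(u)<0.04\,\nu(u),$$
a contradiction.

*Step 3: one tuple.* For nonempty $Y\subseteq S_u$, at most $|Y|\log_2|Y|$ buckets, over all directions, contain two or more points of $Y$. Indeed, for $X$ uniform on $Y$, each such bucket contributes at least $1/|Y|$ to the left side of the entropy inequality
$$\sum_jH(X_j\mid X_{-j})\le H(X)=\log_2|Y|.$$

All but a $T^{-2}$ fraction of tuples satisfy $\sum_\alpha|z_{u,\alpha}|_{\mathbb Z}^2\le T^3$. For such a tuple, the set $Y_y=\{\alpha:|z_{u,\alpha}|_{\mathbb Z}>y\}$ has at most $T^3/y^2$ elements. Use the entropy bound for $y\ge T^{-4}$ and the trivial bound $T|Y_y|$ for smaller $y$. This gives
$$\sum_jc_j(u)^3=\int_0^\infty3y^2\,\#\{(j,b):f_2(u,b)>y\}\,dy\le3+11\,\nu(u)^3\log_2T.$$
If also $\nu(u)\ge15^{-3}$, then $u$ is clean in all but a fraction $\rho=O(\log T/T)$ of directions.

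*Step 4: averaging.* Let $h(s)=\Pr_u[\nu(u)\ge s]$. Let $\beta(s)$ be the probability, over uniform $u,j$, that $\nu(u)\ge s$ and $u$ is not clean in direction $j$. Step 3 gives $\beta(s)\le T^{-2}+\rho h(s)$ for $s\ge15^{-3}$.

Now let $s\ge15^{-2}$. If a line contains a clean tuple with $\nu\ge s$, then by Step 2 at least $1/20$ of that line is counted by $\beta(s/15)$. Therefore
$$h(s)\le\beta(s)+20\beta(s/15)\le21\big(T^{-2}+\rho\,h(s/15)\big).$$
Applying this at $s=1/15$ and $s=1/225$ gives $h(1/15)=O(\log^2T/T^2)$. Since $\nu(u)$ bounds the maximum entry, the lemma follows. ∎

### 4.3 A Slowly Varying Label

Fix a tuple $u_0$ and put $\lambda(z)=\sum_\alpha z_{u_0,\alpha}$. Label each integer vector by $\chi(z)=(-1)^{\lambda(z)}$.

Let $R$ be the number of rows of $B$. There is a matrix $D\in\{0,1\}^{J\times R}$, with $J=O(R\log(R/\kappa))$ a perfect square, such that for every $y\in\mathbb R^R$,
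$$\max_r|y_r|_{\mathbb Z}>\kappa\quad\Longrightarrow\quad\frac1J\sum_i|(Dy)_i|_{\mathbb Z}^2\ge\frac{\kappa^2}{100}. \tag{7}$$
To see this, round $y$ modulo 1 to a grid of spacing $1/\lceil10R/\kappa\rceil$, which changes every subset sum by at most $\kappa/20$. A random subset sum of the rounded vector is at least $0.47\kappa$ from $\mathbb Z$ with probability at least $1/2$. At least a quarter of $J$ random rows have this property, except with probability $e^{-J/8}$. A union bound over the grid proves (7).

Put $\Lambda=10T/\kappa$ and define an injective rational linear map by
$$Lz=\tfrac12\big(|\mathcal U|^{-1/2}z,\ \Lambda J^{-1/2}DBz,\ \lambda(z)\big).$$
For a satisfiable formula, adding $v$ reverses the label, although $\|Lv\|\le1$. For an unsatisfiable formula, the label instead has a slowly varying extension.

**Lemma 3 (Trigonometric Extension).** *If $\varphi$ is unsatisfiable, there is a function $U:\mathbb R^N\to\mathbb R$ such that:*

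a) *$U$ is a sum of $\mathrm{poly}(n)$ sinusoids of affine functions, with polynomially bounded coefficients and frequencies;*

b) *$|U|\le1+1/T$ everywhere, and $|U-\chi|\le1/T$ on $\mathbb Z^N$;*

c) *$|\partial_\zeta U|\le C/\sqrt T$ and $|\partial_\zeta^2U|\le C/T$ everywhere whenever $\|L\zeta\|\le1$, where $C$ is an absolute constant.*

*Proof.* We combine a feature that measures proximity to integers with one that reads the label. The first is
$$\mathcal E(z)=\mathbb E_u\sum_\alpha\sin^2(\pi z_{u,\alpha})+\frac{\Lambda^2}J\sum_i\sin^2\big(\pi(DBz)_i\big).$$
For $\|L\zeta\|\le1$, differentiation and Cauchy–Schwarz give
$$|\partial_\zeta\mathcal E|\le4\pi\sqrt{\mathcal E},\qquad|\partial_\zeta^2\mathcal E|\le8\pi^2. \tag{8}$$

For the second, take a continuous 1-periodic $\omega$ with $\omega(y)=y$ for $|y|\le1/15$, and put $s_u=\sum_\alpha\omega(z_{u,\alpha})$. The expression $\cos\pi(\lambda-s_u)$ is continuous and periodic in its $7^T+1$ arguments. Approximate it within $1/100$ by a trigonometric polynomial $G$ depending only on $T$. Set
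$$A(z)=\mathbb E_u\,G\big(\lambda(z),(z_{u,\alpha})_\alpha\big).$$
On integer vectors, $\mathcal E=0$ and $|A-\chi|\le1/100$.

We claim that
$$\mathcal E(z)<T\quad\Longrightarrow\quad|A(z)|>1/2. \tag{9}$$
By (7) and $\sin^2\pi y\ge|y|_{\mathbb Z}^2$, Lemma 2 applies to such a $z$. Call $u$ *good* if all its entries are less than $1/15$ from integers. Changing $u_0$ to $u$ one position at a time expresses $\lambda(z)-\sum_\alpha z_{u,\alpha}$ as a signed sum of at most $T7^T$ entries of $Bz$. For good $u$, it follows that $\lambda(z)-s_u$ is within $10^{-10}$ of an integer $m_u$.

Consider two good tuples on a line. In each bucket, the difference of their sums of $\omega$ has magnitude below $14/15$ and is within $\kappa$ of an integer. That integer must be zero. Summing over buckets gives $m_u=m_{u'}$.

Two independent uniform tuples are joined, by replacing positions in order, through $T+1$ uniformly distributed tuples. By Lemma 2, all of these are good with probability $1-O(\log^2T/T)\ge0.9$. Hence at least $0.9$ of all tuples are good and share one value of $m_u$. Thus $|A|\ge0.9\cdot0.99-0.1-0.01$, which proves (9).

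Fix a smooth $\varsigma:\mathbb R\to[-1,1]$ equal to the sign function outside $(-1/2,1/2)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1/2,\infty)$. Put
$$U_0=\varsigma(A)\,\psi(\mathcal E/T).$$
By (9), $\varsigma(A)$ is locally constant wherever $\mathcal E<T$, while $U_0=0$ wherever $\mathcal E>T/2$. Only $\psi$ therefore contributes derivatives, and (8) gives c) for $U_0$. Also $|U_0|\le1$, and $U_0=\chi$ on $\mathbb Z^N$.

The functions $A,\mathcal E$ and their first two derivatives in directions $\|L\zeta\|\le1$ are bounded in terms of $T$ alone. By the Weierstrass theorem in $C^2$, there is a bivariate polynomial $\Psi$, depending only on $T$, such that $U=\Psi(A,\mathcal E)$ and these derivatives are within $1/T$ of those of $U_0$. This gives b) and c). Both features have polynomially many trigonometric terms and $\Psi$ is fixed, so the product-to-sum identities give a). ∎

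### 4.4 Hard Monotone Gradients

**Theorem 1 (Lower Bound for Single-Layer Targets).** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$, and fix $K\ge0$ and $\gamma\in(0,1)$. There is a polynomial $q$ with the following property. For every $K$-monotone architecture and polynomial $p$, there are arbitrarily large $d$, each with a potential $F$, a number $\epsilon\in[1/q(d),1]$, and a distribution $\mu$ on $\mathbb B$, such that:*

a) *$F$ has the form (2), with at most $q(d)$ terms and $|c_i|,\|w_i\|\le q(d)$;*

b) *$\|H_F(x)-I\|\le\gamma$ and $\|\nabla F(x)-x\|\le\epsilon$ for all $x\in\mathbb R^d$;*

c) *every model of size at most $p(d)$ satisfies $\mathbb E_\mu\|g_\theta-\nabla F\|\ge(1-\gamma)\epsilon$.*

*Proof.* Let $d-1$ be the number of rows of $L$. Let $Z$ be the smallest power of two with $Z\ge tN$, and draw $z$ uniformly from $\{1,\dots,Z\}^N$. Choose an integer $r=\mathrm{poly}(n)$ that exceeds $2t^2$ and bounds every $\|(Lz,t)\|$. The data and scale are
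$$a=Lz/r,\qquad\chi=\chi(z),\qquad\epsilon_0=t^2/r.$$
They can be sampled by polynomial-size circuits, with the matrices $D$ built in. Let $\mu$ be the law of the associated input $x=(Lz,-t\chi)/r$.

If $\varphi$ is satisfiable, couple $z$ with $z+v$, reducing coordinates cyclically. No coordinate wraps around with probability at least $1-1/t$. In that event the label reverses and $a$ moves by at most $1/r=\epsilon_0/t^2$. Thus Lemma 1 applies. Take an unsatisfiable $\varphi$ that it supplies, and the function $U$ from Lemma 3.

With $L^+$ denoting the pseudoinverse, define
$$P(w,y)=t^5\sin(y/t^3)\,U(L^+w),\qquad F(x)=\tfrac12\|x\|^2+r^{-2}P(rx).$$
Lemma 3a) gives a). Since $LL^+$ is an orthogonal projection, the function $w\mapsto U(L^+w)$ has gradient norm $O(t^{-4})$ and Hessian norm $O(t^{-8})$. The $yy$, $wy$, and $ww$ blocks of $H_P$ therefore have norms $O(t^{-1})$, $O(t^{-2})$, and $O(t^{-3})$. Moreover,
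$$\|\nabla_wP\|=O(t),\qquad\partial_yP=t^2\cos(y/t^3)\,U(L^+w).$$
Consequently, on all of $\mathbb R^d$,
$$\|H_F-I\|=O(1/t),\qquad\|\nabla F(x)-x\|\le(1+C'/t)\epsilon_0=:\epsilon,$$
with absolute constants.

At the data points, Lemma 3b) gives $\|\nabla F(x)-x-\epsilon_0\chi e_d\|=O(\epsilon_0/t)$. Lemma 1 then yields
$$\mathbb E_\mu\|g_\theta-\nabla F\|\ge\big(1-O((K+1)/t)\big)\epsilon.$$
Choosing $t$ large in terms of $K$ and $\gamma$ proves b) and c). ∎

Part c) also bounds the root mean squared and uniform errors from below. By b), the identity map has error at most $\epsilon$ in each of these norms.

**Remark 2.** The gradient of (2) is a layer (1) with linear and scaled cosine activations. Adding a linear term to each cosine makes it nondecreasing, so the target is an elementwise mGradNet minus a linear map. The use of sinusoids is inessential. Rounding the weights and interpolating each activation piecewise linearly gives a single-layer ReLU GradNet of $\mathrm{poly}(d/\delta)$ bits. On $\mathbb B$, its values and almost-everywhere Jacobian are within $\delta$ of those of $\nabla F$.

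Allowing deeper targets makes the error independent of dimension.

**Theorem 2 (Lower Bound at Constant Error).** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. Fix $K\ge0$ and rational $\eta,\gamma\in(0,1)$, and put $\epsilon=\eta/80$. For every $K$-monotone architecture and polynomial $p$, there are arbitrarily large $d$, each with a potential $F$ and a distribution $\mu$ on $\mathbb B$, such that:*

a) *for every $\delta\in(0,1)$, a ReLU network of $\mathrm{poly}(d,\log(1/\delta))$ bits approximates $\nabla F$ on $\mathbb B$ within $\delta$, the polynomial depending only on $K,\eta,\gamma$;*

b) *$\|H_F(x)-I\|\le\eta$ and $\|\nabla F(x)-x\|\le\epsilon$ for all $x\in\mathbb R^d$;*

c) *every model of size at most $p(d)$ satisfies $\mathbb E_\mu\|g_\theta-\nabla F\|\ge(1-\gamma)\epsilon$.*

The proof, in the appendix, applies Lemma 1 to data on a binary code.

## 5 Characterization of Efficient Universality

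We now show that the complexity assumption cannot be removed.

**Theorem 3 (Existence of Efficient Monotone Architectures).** *The following are equivalent:*

a) *$\mathsf{coNP}\subseteq\mathsf{NP/poly}$;*

b) *some monotone gradient architecture is efficiently universal;*

c) *for some $K\ge0$, some $K$-monotone architecture is efficiently universal.*

*Proof.* Clearly b) implies c). Suppose c) holds and a) fails. The targets of Thm. 1 with $\gamma=1/2$ belong to $\mathcal F_d$. By Rem. 2 and Def. 3, they have models of a fixed polynomial size with error at most $\epsilon/4$. This contradicts Thm. 1c).

Now assume a). Let $\theta$ contain a ReLU network $f$, an integer $M\ge2$ in unary, and a certificate. Put $\delta=M^{-3}$ and
$$P(x)=\delta\sum_{j=1}^{1/\delta}f(j\delta x)^\top x.$$
The certificate asserts that, for all $x,x'$ in a dyadic grid in $\mathbb B$,
$$\|f(x)\|\le3,\qquad P(x')\ge P(x)+f(x)^\top(x'-x)-6\delta. \tag{10}$$
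The Lipschitz constants of $f$ and $P$ are at most exponential in a polynomial of the description length of $f$. A grid with polynomially many bits thus makes (10) imply the same inequalities on all of $\mathbb B$, with $4$ and $7\delta$ in place of $3$ and $6\delta$. The grid assertion is in $\mathsf{coNP}$, so by a) it has short, efficiently checkable certificates. If the certificate is rejected, set $g_\theta(x)=x$.

Otherwise, let $Y$ be the sum of two independent uniform points of $[-\frac1{2d},\frac1{2d}]^d$, and set
$$\mathcal Sh(x)=\mathbb E\,h\big((1-1/M)x+Y/M\big),\qquad g_\theta(x)=\nabla\mathcal SP(x)+\frac{28d^3}Mx.$$
A unit directional derivative of each uniform measure has total variation at most $2d^{3/2}$. So if $h$ is continuous and $|h|\le b$ on $\mathbb B$, then $\mathcal Sh$ is $C^2$ and, on $\mathbb B$,
$$\|\nabla\mathcal Sh\|\le2d^{3/2}Mb,\qquad\|H_{\mathcal Sh}\|\le4d^3M^2b. \tag{11}$$

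The convex function $x'\mapsto\sup_{x\in\mathbb B}[P(x)+f(x)^\top(x'-x)]$ is within $7\delta$ of $P$ on $\mathbb B$. Since $\mathcal S$ preserves convexity, (11) gives $H_{\mathcal SP}\succeq-(28d^3/M)I$. Hence $g_\theta$ is a monotone gradient. Each partial derivative of $\mathcal SP$ integrates $P$, which is bounded by 4, against an explicit signed measure of total variation at most $2dM$. Monte Carlo integration and Rem. 1 therefore give the circuits required by Def. 1.

Finally, suppose $\|f-\nabla F\|\le\delta$ on $\mathbb B$ for some $F\in\mathcal F_d$. Then $|P-(F-F(0))|\le2\delta$, so (10) holds and has a certificate. Also $\|\nabla\mathcal SF-\nabla F\|\le6/M$. By (11),
$$\|g_\theta-\nabla F\|\le\frac{4d^{3/2}}{M^2}+\frac6M+\frac{28d^3}M\le\frac{38d^3}M.$$
Taking $M=\lceil38d^3/\epsilon\rceil$ proves b). ∎

**Remark 3.** If we omit the certificate and clip $P$ to $[-4,4]$, every $g_\theta$ is still a gradient. This gives an efficiently universal gradient architecture with no complexity assumption. The obstruction is therefore specific to the guarantee of monotonicity.

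## 6 Conclusion

We proved that monotonicity can be guaranteed with polynomial overhead exactly when $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Otherwise, no choice of activation, depth, or efficient verifier covers even the monotone single-layer GradNets.

These are worst-case results. The hard targets depend on the architecture, the input distributions are specially constructed, and the polynomial exponents are large. We make no claim about Gaussian or uniform inputs. General efficiency guarantees for monotone networks will need assumptions on the data or the target beyond smoothness, good conditioning, and a small unconstrained representation.

# Appendix

## A Decodable Codes

The first two steps below follow reductions for minimum distance [18, 19]. The matrix list decoder adapts [20], and the tensor decoder is a form of generalized minimum distance decoding [21]. All weights and distances are relative to the code length.

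**Lemma 4.** *For each $\delta_0>0$, a formula $\varphi$ of length $n$ can be converted in polynomial time to a binary linear code $\Gamma$, of square length at least $n$, and a linear map $\lambda:\Gamma\to\mathbb F_2$, such that:*

a) *if $\varphi$ is satisfiable, some $v\in\Gamma$ has $\lambda(v)=1$ and weight at most $\delta_0$;*

b) *otherwise $\Gamma$ has distance at least $0.49$, and a randomized polynomial-time algorithm corrects any $1/16$ fraction of errors.*

*Proof.* *Step 1: a constant gap.* Express satisfiability by quadratic equations over $\mathbb F_2$ in $m\ge n$ variables. Homogenize them using $w_1$ for the constant 1, and add $w_i^2+w_iw_1=0$ for all $i$. Nonzero solutions then have $w_1=1$ and exist exactly when $\varphi$ is satisfiable. Substituting $X_{ij}$ for $w_iw_j$ defines a space $V$ of symmetric matrices. Its rank-one elements are the matrices $ww^\top$ of nonzero solutions.

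Choose a power of two $Q\in[40000m,80000m)$. Encode $w\in\mathbb F_2^m$ by evaluating the polynomial with coefficients $w$ on $\mathbb F_Q$ and applying the Hadamard code to each value. Let $G$ be the generator matrix. Nonzero words have weight in $[0.49,0.5]$, so by the Johnson bound at most 50 lie within distance $0.4$ of any word.

This list can be found efficiently. Each member has correlation at least $0.1$ with the given word on at least $Q/10$ blocks. By Parseval's identity, each block has at most 100 such candidates. Sudan's algorithm [22] then applies: given $k$ points, it lists in polynomial time all polynomials of degree below $m$ passing through at least $2\sqrt{mk}$ of them.

Put $\Gamma_1=\{GXG^\top:X\in V\}$, with label $X_{11}$. A solution gives a word of weight at most $1/4$ and label 1. If $X$ has rank at least two, at least a $1.5\cdot0.49$ fraction of the rows of $GX$ are nonzero. In the unsatisfiable case, $\Gamma_1$ therefore has distance at least $1.5\cdot0.49^2>1/3$.

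We can list decode $\Gamma_1$ to radius $1/6$. For a codeword within this radius, call a row or column *good* if its error rate is at most $0.4$. At least $0.58$ of each are good. Sample $O(\log Q)$ columns, and enumerate all ways to either skip each one or choose a member of its list. One choice is correct on the good sampled columns and skips the rest.

A wrong member of a row list differs from the true row on good columns making up at least $0.07$ of all columns. With high probability, this choice therefore eliminates all wrong members and recovers every good row. Since $0.58>1-0.49$, linear algebra then recovers every column.

*Step 2: tensoring.* Let $\Gamma_2$ be the $k$-fold tensor product code of $\Gamma_1$, with the tensor product label. It has a word of label 1 and weight at most $4^{-k}$ in the satisfiable case, and distance at least $3^{-k}$ otherwise.

To decode in the latter case, write bits as signs. For a vector $s$ with entries in $[-1,1]$, let $\rho_c$ be the mean of $c_is_i$, and set
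$$h(s)=\sum_{c\in\Gamma_1}(3\rho_c-2)_+\,c.$$
Distinct words satisfy $\rho_c+\rho_{c'}\le4/3$, so at most one term is nonzero. It can be found by list decoding all threshold roundings of $s$, since their average over a uniform threshold in $[-1,1]$ is $s$.

For every $c\in\Gamma_1$,
$$\|h(s)-c\|_\infty\le3(1-\rho_c)=3\operatorname{mean}_i|s_i-c_i|.$$
This is an equality if $\rho_c\ge2/3$. Otherwise it follows from $\|h(s)\|_\infty\le2-3\rho_c$. Applying $h$ along each of the $k$ axes and taking signs therefore corrects any error fraction below $3^{-k}/2$ in $\Gamma_2$.

*Step 3: restoring distance.* Put $\ell=5\cdot3^k$. Form $\Gamma$ by recording the parities of all ordered $\ell$-tuples of coordinates. This map is linear, and injective since $\ell$ is odd. It raises correlations to the power $\ell$, so the distance in the unsatisfiable case is at least $(1-e^{-10})/2$. In the satisfiable case, the short word has weight at most $5(3/4)^k\le\delta_0$ for a suitable constant $k$.

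Suppose at most $1/16$ of the entries are corrupted. The error indicator has variance at most $1/16$, and its centered conditional expectations on the $\ell$ indices are orthogonal. Along some axis, the error rates of the slices thus have variance at most $1/(16\ell)$. By Chebyshev's inequality, all but a $2/\ell$ fraction of these slices have error rate below $1/4$.

For two such slices $i,j$, the sign of their inner product is $c_ic_j$, where $c\in\Gamma_2$ is the underlying word. Trying every axis, reference slice, and global sign produces a word within distance $2/\ell<3^{-k}/2$ of $c$. We apply Step 2 to each candidate and keep the codeword within $1/16$ of the input. ∎

## B Proof of Theorem 2

Choose an integer $t\ge(2K+4)/\gamma$ and apply Lemma 4 with $\delta_0=\epsilon^2/t^4$. Let $d-1$ be the code length. For a uniform $c\in\Gamma$, written in signs, put
$$a_c=\frac{c}{2\sqrt{d-1}},\qquad\chi(c)=(-1)^{\lambda(c)},\qquad x_c=(a_c,-\epsilon\chi(c)/t).$$
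Here $\|a_c-a_{c'}\|^2$ equals the relative Hamming distance. If $\varphi$ is satisfiable, adding $v$ shows that the data are confusable. Take an unsatisfiable $\varphi$ supplied by Lemma 1, let $\mu$ be the law of $x_c$, and define
$$F(x)=\tfrac12\|x\|^2+\epsilon\sum_{c\in\Gamma}\chi(c)\,\phi(x-x_c),\qquad\phi(w)=w_d\,(1-64\|w\|^2)_+^3.$$

The terms of the sum have disjoint supports. With $s=64\|w\|^2\le1$, direct differentiation gives $\nabla\phi(0)=e_d$ and
$$\|\nabla\phi\|\le(1-s)^2\max(1-s,|1-7s|)\le1,\qquad\|H_\phi\|\le48\sqrt s\,(1-s)(3+s)\le80.$$
This proves b). Since $\nabla F(x_c)=x_c+\epsilon\chi(c)e_d$, Lemma 1 gives c).

If $\|x-x_c\|<1/8$, the signs of the first $d-1$ coordinates of $x$ differ from $c$ in less than a $1/16$ fraction. Lemma 4 thus finds the only term that can be nonzero at $x$. After fixing random bits, polynomial-size Boolean circuits evaluate $\nabla F$ at rational points.

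We convert these circuits to ReLU networks by the median construction of [23]. Take a dyadic mesh $h$ and the $2d+1$ shifted inputs $x+ih\mathbf 1/(2d+1)$, for $0\le i\le2d$. Steep ReLU ramps extract the binary digits of each input's grid cell exactly, unless some coordinate is within $h/(8d+4)$ of $h\mathbb Z$. Each coordinate spoils at most one shift.

Simulate the circuit on each set of digits, and take coordinatewise medians with a sorting network. A majority of the outputs are within $O(h\sqrt d)$ of $\nabla F(x)$, so the median is within $O(hd)$. Choosing $h$ of order $\delta/d$ proves a). ∎
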